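# MANY PROGRAMS BUT NO SHORT ONE: THE SLACK IN COVER'S GAMBLING BOUND

Claude

*Autonomous unpublished manuscript*

## 0. Summary

A set D of n patterns is presented in any order, and a gambler bets at even odds on the class f(x) ∈ {0,1} of each. Cover [1] stated that one unit can be turned into 2^{n−K(f|D)−log(n+1)} units. Here K(f|D) is the length of the shortest program which, given x alone, outputs f(x) for every x in D. The natural scheme divides the stake among all programs, and the bound counts only the winnings of the shortest. We ask how much the others can add.

For the complexity of strings, the coding theorem says that they add almost nothing. For classification functions, we show that they can raise the doubling rate from 0 to 1. For every large n we construct n patterns, of at most n⁶ bits each, and a classification f with K(f|D) ≥ n − 4. The bound then promises less than the stake. Yet 2ⁿ programs of length at most n + 9n^{2/3} compute f on D, and the scheme earns at least 2^{n−9n^{2/3}} units.

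The example needs programs that fail to halt outside D. For patterns of at most b bits, the programs of length L that classify all such patterns can add only a factor polynomial in n, b and L. Linear threshold functions show that a polynomial factor does occur.

## 1. Complexity and Weight of a Classification

Patterns and programs are finite binary strings, ℓ(p) is the length of p, and logarithms are to base 2. Fix a universal partial recursive function A. Thus every partial recursive A′ has a prefix π such that A(πp,x) = A′(p,x). Constants may depend on A. A program p *fits* f on D if A(p,x) = f(x) for all x ∈ D.

Give p the weight μ(p) = 2^{−ℓ(p)}/((ℓ(p)+1)(ℓ(p)+2)). These weights sum to 1.

**Def.**

$$K(f|D)=\min_{p\text{ fits}}\ell(p),\qquad M(f|D)=\sum_{p\text{ fits}}\mu(p),\qquad KM(f|D)=-\log M(f|D).$$

The first definition is Cover's. A shortest program alone gives KM ≤ K + 2 log(K+2). Our subject is the reverse inequality.

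**Example 1.** Suppose that programs receive a list of D as a second input, as the closing comment of [1] tacitly allows. Then f is just an n-bit string, and Levin's coding theorem [2] gives K ≤ KM + O(1). We use the definition as printed in [1], in which a program sees only the pattern that it must classify.

**Example 2.** Let b = 2^{k+1}. By counting, some two strings of length b get the same response (0, 1 or neither) from each program shorter than k. Put them in different classes. Then K(f|D) ≥ log b − 1, although a quarter of the affine functions over GF(2) fit. So a constant fraction of the programs of one length can fit while no program of constant length does.

The gap in Example 2 is logarithmic in the size of the data, and we know of no earlier example for K(f|D) with a gap of larger order. Related notions of complexity stay close to their weights. For initial segments of length n the gap is O(log n). Gács [3] showed that it is unbounded, and Day [4] that it reaches order log log n. For enumerating a set, Solovay [5] bounded the complexity by three times the negative log probability, up to a logarithmic term, and the factor has since been reduced to two [6], [7]. Epstein [8], building on work with Levin, bounds such gaps for finite sets of strings by their information about the halting problem, and applies this to extending a partial predicate. Our patterns will carry information of that kind explicitly.

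## 2. The Main Theorem

Let the gambler open an account of μ(p) units for each program p. When x is shown, this account is staked entirely on the class A(p,x). It is split evenly if p returns no bit. The scheme uses no advance knowledge of D. The account of a fitting program doubles n times, so in every order of presentation the final capital satisfies

$$S\ \ge\ 2^{\,n-KM(f|D)}.$$

Up to the logarithmic term, this implies Cover's bound.

**Theorem 1.** *For every sufficiently large n there are a set D of n patterns, each of length at most n⁶, and a function f: D → {0,1} such that*

*i) K(f|D) ≥ n − 4;*

*ii) at least 2ⁿ programs of a common length L ≤ n + 9n^{2/3} fit f on D, and KM(f|D) ≤ 9n^{2/3}.*

*Thus Cover's bound is at most 16/(n+1), while S ≥ 2^{n−9n^{2/3}}.*

**Remark.** The long programs are indexed by the points of a set Ω, and the patterns are built in T ≈ n^{1/3} rounds. A program that does well in a round must be imitating one of a few polynomials. After each round we delete a point of Ω for each polynomial imitated by a short program. Most long programs survive, but each short program must start afresh in every round. All rounds ask about the same 4T² bits. A long program has to be lucky about these bits once, and a short program T times.

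The tools come from probabilistically checkable proofs. Each round is a grid test of Samorodnitsky and Trevisan [9], analyzed in the manner of Håstad and Wigderson [10] and applied to Hadamard codes as in Khot [11]. Identity (1) below is the vanishing test of Ben-Sasson and Sudan [12]. Lemma 1 is a variant of the usual list-decoding form of the low-degree test. What we add is the deletion between rounds, which forces the answers of a short program in different rounds to be linearly independent.

## 3. Proof of the Main Theorem

We use the fact that a nonzero polynomial of total degree d over a field 𝔽 of q elements vanishes on at most a fraction d/q of 𝔽^m. We also use the following theorem of Harsha, Kumar, Saptharishi and Sudan [13, Theorem 1.5], which sharpens one of Arora and Sudan [14].

**Low-degree test.** *There is an absolute constant θ > 0 with the following property. Let φ: 𝔽^m → 𝔽, and let each line λ carry a polynomial g_λ of degree at most d. Suppose that g_λ(u) = φ(u) with probability at least ε, for a uniform point u and a uniform line λ through u. If ε/2 > (d/q)^θ, then some polynomial of total degree at most d agrees with φ on at least a fraction ε/2 of 𝔽^m.*

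Throughout, n is large, and

$$T=\lceil n^{1/3}\rceil,\quad m=\lceil n/2\rceil+4T^2,\quad \Delta=m^2+m,\quad h=4T^2,\quad \tau=\frac{2^{-2T^2}}{T^2},\quad q=2^{n^2}.$$

Let 𝔽 = GF(q). A *functional* is a GF(2)-linear map into GF(2). A program is *short* if its length is at most n − 5, so there are fewer than 2^{n−4} short programs. In Steps 1 and 2, every choice of a finite object is made by a fixed search procedure.

### Step 1. Polynomials

Choose H ⊂ 𝔽 with |H| = m + 1, and put Z(z) = ∏_{α∈H}(z − α). A polynomial in m variables of total degree at most m is determined by its values on H^m. Hence there is a set Ω ⊂ H^m on which such polynomials interpolate arbitrary values uniquely. Its size is

$$|\Omega|=\binom{2m}{m}\ \ge\ \frac{2^{\,n+8T^2}}{2m+1}.$$

For ω ∈ Ω, let P_ω be the polynomial of degree at most m that equals 1 at ω and 0 on the rest of Ω.

For J ⊂ Ω, let E_J be the polynomial, of degree at most m in each variable, that agrees on H^m with the indicator of J. Consider the identity

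$$E_J(u)\,P(u)=\sum_{s=1}^m Z(u_s)\,Q_s(u).\tag{1}$$

If it holds for all u, then P vanishes on J. If ω ∈ Ω∖J, then E_J P_ω vanishes on H^m. Dividing successively by Z(u₁), …, Z(u_m) then gives polynomials Q_s of degree at most Δ that satisfy (1) with P = P_ω.

**Lemma 1.** *Let 1 ≤ d ≤ Δ, and let each line λ of 𝔽^m carry a random polynomial g_λ of degree at most d. Call z ∈ 𝔽 popular at u if g_λ(u) = z with probability at least τ, for a uniform line λ through u. Call a polynomial P of degree at most d heavy if g_λ = P|_λ with probability at least τ/2, for a uniform line λ.*

*Then at most 4/τ polynomials are heavy. For all but a fraction δ = 4^{−n} of the points u, every value popular at u equals P(u) for some heavy P.*

**Proof.** Two distinct polynomials have the same restriction to a random line with probability at most d/q. If r = ⌊4/τ⌋ + 1 polynomials were heavy, inclusion-exclusion would give 1 ≥ rτ/2 − r²d/q > 2 − o(1), which is false.

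Suppose that the set U of exceptional points has density greater than δ. For u ∈ U, let φ(u) be a popular value that no heavy polynomial takes at u. Elsewhere put φ(u) = u₁^{d+1}. Then g_λ(u) = φ(u) with probability at least δτ, and the same holds for some fixed choice of the g_λ.

Since δτ = 2^{−O(n)}, the low-degree test gives a P of degree at most d that agrees with φ on a fraction at least δτ/2. Agreement outside U accounts for at most (d+1)/q. So the set U′ = {u ∈ U : P(u) = φ(u)} has density σ ≥ δτ/4.

Let σ_λ be the density of U′ in λ. Two distinct random points of a random line form a uniform pair of distinct points, so σ_λ has mean σ and variance at most 1/q. Return to the random g_λ, and separate the cases g_λ ≠ P|_λ and g_λ = P|_λ. This gives

$$\sigma\tau\ \le\ \Pr[u\in U',\ g_\lambda(u)=P(u)]\ \le\ d/q+\sigma\Pr[g_\lambda=P|_\lambda]+q^{-1/2}.$$

For large n it follows that P is heavy. This contradicts the choice of φ on U′. ∎

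### Step 2. The rounds

We define sets ∅ = J₁ ⊂ J₂ ⊂ … ⊂ J_{T+1} ⊂ Ω and integers c₁, …, c_T. Suppose that J_t and c₁, …, c_{t−1} have been defined.

For a line λ, consider tuples w = (w₀, …, w_m) of polynomials on λ, with deg w₀ ≤ m and the other degrees at most Δ. Let W_{t,λ} be the 𝔽-vector space of those tuples that satisfy (1) at every point of λ, with J = J_t, P = w₀ and Q_s = w_s. Its dimension over GF(2) is O(n⁵).

A *pattern of round t* is a string encoding

$$(n,\ t,\ c_1,\dots,c_{t-1},\ \lambda,\ a),$$

where λ is a line and a is a functional on W_{t,λ}, written in a fixed basis. Let c_t be the number of pairs (p,x), with p short and x a pattern of round t, for which A(p,x) halts. Each round has 2^{O(n⁵)} patterns, so c_t has O(n⁵) bits. Every pattern therefore has length O(Tn⁵), which is at most n⁶.

Fix a short p. If x is the pattern of round t given by (λ,a), put G_λ(a) = −1 when A(p,x) = 1, and G_λ(a) = 1 otherwise. Expand

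$$G_\lambda(a)=\sum_{w\in W_{t,\lambda}}\hat G_\lambda(w)(-1)^{a(w)}.$$

By Parseval's identity, the numbers Ĝ_λ(w)² form a probability distribution on W_{t,λ}. Draw w from it. Each coordinate w_s is then a random polynomial on λ, to which Lemma 1 applies, with d = m for s = 0 and d = Δ otherwise. Let ℋ_s(p,t) be the resulting set of heavy polynomials.

Let 𝒫(p,t) consist of the nonzero members of ℋ₀(p,t) that vanish on J_t. For every short p and every P ∈ 𝒫(p,t), choose a point of Ω at which P ≠ 0. Such a point exists because deg P ≤ m. Add all these points to J_t to obtain J_{t+1}. In total,

$$|J_{T+1}|\le T\,2^n\cdot 4/\tau\le|\Omega|/2.$$

Call the points of Ω∖J_{T+1} *live*.

The set J_t can be computed from any pattern of round t. List the patterns of round 1, and run all short programs on them until c₁ computations have halted. This determines all the functions G_λ of round 1, and hence J₂. Continue in the same way with c₂, …, c_{t−1}.

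For ω ∈ Ω∖J_t, let Π_{t,ω} = (P_ω, Q₁, …, Q_m) be the solution of (1) found in Step 1 for J = J_t. Its restriction to any line λ lies in W_{t,λ}.

Define a partial recursive function A′ as follows. Given a 2m-bit string and a pattern of round t, it first computes J_t. If the string is the index of a point ω ∈ Ω∖J_t, it outputs a(Π_{t,ω}|_λ). Otherwise it outputs 0. Universality gives distinct programs p_ω, for ω ∈ Ω, of a common length L = 2m + O(1).

### Step 3. A random domain

Fix a set I ⊂ {1,…,T}³ of size n, and let I_t = {(i,j) : (t,i,j) ∈ I}. Fix a nonzero y ∈ GF(2)^h.

Choose uniformly a point u ∈ 𝔽^m and a GF(2)-linear map B: 𝔽 → GF(2)^h. These are shared by all rounds. Then, for all t, i, j ≤ T, choose the following uniformly and independently:

- a line λ_{ti} through u, a functional a_{ti} on W_{t,λ_{ti}}, and a bit ξ_{ti};
- a functional η_{tj} on 𝔽^{m+1}, and a bit ζ_{tj};
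- a vector β_{tij} ∈ GF(2)^h.

For (t,i,j) ∈ I, let x_{tij} be the pattern of round t with line λ_{ti} and functional

$$w\ \mapsto\ a_{ti}(w)+\eta_{tj}(w(u))+\beta_{tij}\cdot B(w_0(u)).$$

Assign it the class

$$\xi_{ti}+\zeta_{tj}+\beta_{tij}\cdot y\pmod 2 .$$

### Step 4. Many long programs fit

**Lemma 2.** *With probability 1 − o(1), the n patterns are distinct and at least 2ⁿ of the programs p_ω classify all of them correctly.*

**Proof.** Except with probability |Ω|²m/q = o(1), the values P_ω(u), for ω ∈ Ω, are distinct and nonzero. Fix such a u.

Patterns of different rounds differ. Two lines through u, chosen independently, coincide with probability at most 1/q. It remains to compare x_{tij} with x_{tij′} for j ≠ j′. The difference of their functionals is a uniformly random functional of w(u). The values w(u) include all 𝔽-multiples of the nonzero vector Π_{t,ω}(u), for a live ω. So this difference vanishes identically with probability at most 1/q. Thus all the patterns are distinct with probability 1 − o(1).

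Now fix the lines as well. A live p_ω is correct on every pattern if

$$B(P_\omega(u))=y,\qquad a_{ti}(\Pi_{t,\omega}|_{\lambda_{ti}})=\xi_{ti},\qquad \eta_{tj}(\Pi_{t,\omega}(u))=\zeta_{tj}\qquad\text{for all }t,i,j.$$

This event has probability 2^{−h−2T²} = 2^{−6T²}.

These events are pairwise independent as ω varies. Indeed, two distinct nonzero elements of 𝔽 are linearly independent over GF(2), so their images under B are independent. Also, a random affine function takes independent values at two distinct points.

The expected number of events that occur is at least 2^{−6T²}|Ω|/2 ≥ 2^{n+1}. Chebyshev's inequality completes the proof. ∎

### Step 5. No short program fits

Fix a short p. For round t, a point u and a vector v = (v₀, …, v_m) ∈ 𝔽^{m+1}, put

$$\nu_{t,u}(v)=\mathbb E_{\lambda\ni u}\sum_{w:\,w(u)=v}\hat G_\lambda(w)^2 .$$

Call v *popular at u in round t* if ν_{t,u}(v) ≥ τ. Since ν_{t,u} is a probability distribution, at most 1/τ vectors are popular.

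Call u *good* if the following holds. Whenever we take, from each of several distinct rounds, one vector v that is popular at u and has v₀ ≠ 0, the chosen elements v₀ are linearly independent over GF(2).

**Lemma 3.** *All but a fraction 2^{−n} of the points are good.*

**Proof.** Discard three sets of points.

(a) Discard the exceptional points of Lemma 1, for every round and coordinate. They form a fraction at most T(m+1)4^{−n}.

(b) For each t, consider every tuple in ℋ₀(p,t) × … × ℋ_m(p,t) for which (1), with J = J_t, fails as a polynomial identity. Discard the points at which it holds. They form a fraction at most

$$T(4/\tau)^{m+1}\cdot 2\Delta/q=2^{O(n^{5/3})-n^2}.$$

(c) Discard the zeros of every sum P₁ + … + P_r with r ≥ 1, where P_k ∈ 𝒫(p,t_k) and t₁ < … < t_r. No such sum is the zero polynomial. For P₁ is nonzero at some point of J_{t₁+1}, and all the later terms vanish on J_{t₁+1}. These points form a fraction at most (1+4/τ)^T m/q = 2^{O(n)−n²}.

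The total is below 2^{−n}. Let u be a remaining point, and let v be popular at u in round t, with v₀ ≠ 0.

Each coordinate of v is popular in the sense of Lemma 1. By (a), v = (P(u), Q₁(u), …, Q_m(u)) for heavy polynomials P, Q₁, …, Q_m. Also v = w(u) for some line λ through u and some w ∈ W_{t,λ}, so (1) holds at u. By (b) it holds identically, and hence P vanishes on J_t. Since P(u) ≠ 0, we have P ∈ 𝒫(p,t).

By (c), no nonempty sum of such values v₀ from distinct rounds is zero. ∎

Given u and B, call round t *open* if some vector v popular at u in that round has B(v₀) = y.

**Lemma 4.** *Fix u and B. If round t is not open, then p classifies all the chosen patterns of that round correctly with probability at most 2^{−|I_t|} + √τ.*

**Proof.** Drop the index t, and write X_i = (λ_i, a_i, ξ_i) and Y_j = (η_j, ζ_j). These variables are independent.

If p is correct on a pattern, then the value of G there, multiplied by (−1)^{class}, equals 1. Given X_i = X = (λ,a,ξ) and Y_j = Y = (η,ζ), the average of this product over β_{ij} is

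$$\Gamma(X,Y)=(-1)^{\xi+\zeta}\sum_{w:\,B(w_0(u))=y}\hat G_\lambda(w)(-1)^{a(w)+\eta(w(u))}.$$

Being an average of signs, it satisfies |Γ| ≤ 1. The β_{ij} are independent, so the probability in question is at most

$$2^{-|I_t|}\ \mathbb E\prod_{(i,j)\in I_t}\bigl(1+\Gamma(X_i,Y_j)\bigr).\tag{2}$$

Let ψ(Y) be any function bounded by 1 in absolute value, and put ψ̂(v) = 𝔼_Y[(−1)^{ζ+η(v)}ψ(Y)]. Bessel's inequality gives ∑_v ψ̂(v)² ≤ 1. By orthogonality of the characters (−1)^{a(w)},

$$\mathbb E_X\bigl(\mathbb E_Y\,\Gamma(X,Y)\psi(Y)\bigr)^2=\sum_{v:\,B(v_0)=y}\nu_{t,u}(v)\,\hat\psi(v)^2\ \le\ \tau,$$

where the inequality holds because the round is not open. By Cauchy–Schwarz,

$$\bigl|\mathbb E\,\varphi(X)\Gamma(X,Y)\psi(Y)\bigr|\le\sqrt\tau\qquad\text{whenever }|\varphi|,|\psi|\le1.$$

Expand the product in (2). In any nonconstant term, select one factor Γ(X_i,Y_j) and fix all variables other than X_i and Y_j. No other factor involves both of them. The term therefore has the form φ(X_i)Γ(X_i,Y_j)ψ(Y_j), and its expectation is at most √τ in absolute value. There are fewer than 2^{|I_t|} such terms. ∎

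Now fix a good u and any set of r rounds. There are at most τ^{−r} ways to choose one popular vector from each. Since y ≠ 0, only vectors with v₀ ≠ 0 can make a round open. The chosen elements v₀ are then linearly independent, so B sends all of them to y with probability 2^{−hr}. Thus all r rounds are open with probability at most (2^{−h}/τ)^r.

Given u and B, the rounds are independent. Hence, for a good u, the probability that p is correct on all n patterns is at most

$$\mathbb E_B\prod_{t=1}^T\Bigl(2^{-|I_t|}+\sqrt\tau+\mathbf 1[t\text{ is open}]\Bigr)\ \le\ \prod_{t=1}^T\Bigl(2^{-|I_t|}+\sqrt\tau+2^{-h}/\tau\Bigr).$$

Both √τ and 2^{−h}/τ are at most 2^{−T²}/T, and |I_t| ≤ T². So the last product is at most 2^{−n}(1+2/T)^T ≤ e²2^{−n}. Allowing for the points that are not good, p is correct on all the patterns with probability less than 9·2^{−n}.

Summing over short programs, the probability that any of them is correct on all the patterns is less than 9/16. So for some outcome none is, and the conclusion of Lemma 2 holds as well. This outcome defines D and f, and proves i).

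Finally, L ≤ n + 8T² + O(1), and

$$KM(f|D)\le L-n+2\log(L+2)=(8+o(1))\,n^{2/3}.$$

This proves ii). ∎

## 4. Applications and Examples

**1.** The winning gambler can be an algorithm. Let him read n from the first pattern and divide his unit evenly among the 4^m programs of Step 2, one for each 2m-bit string. All of them halt on every pattern of D, so he can compute his bets. In every order he ends with at least 2ⁿ·2ⁿ/4^m ≥ 2^{n−9n^{2/3}} units.

**2.** The gap is nearly as large as possible. There are at most 2^{(b+2)n} classified sets of n patterns of length at most b. With positive probability, a list of (b+2)n2ⁿ random classifiers contains one that fits each of these sets. Such a list can be found from n and b, so always

$$K(f|D)\le n+O(\log nb).$$

Since KM ≥ 0, the difference K − KM is at most n + O(log n) for patterns of polynomial length. Theorem 1 attains n − O(n^{2/3}).

**3.** There is no analogue of Solovay's inequality. By Theorem 1, the bound K ≤ C·KM^γ + C log(nb) fails for every constant C and every γ < 3/2.

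**4.** A smaller gap occurs already for linear threshold functions. Let j be large, and let d = Cj² for a large constant C. We find a classified set D ⊂ ℤ^d, with n ≤ 2^{j+1} and K(f|D) ≥ j, on which a sixteenth of all weight vectors w ∈ {±1}^d realize f(x) = sgn(wᵗx). Here sgn takes the values 1 and 0, as in [1]. The use of concentration follows Matoušek's lower bound for weak ε-nets [15].

For z ∈ ℝ^d, let [z] be the integer vector nearest to dz. For each p of length less than j, let Z_p be the set of z at which p fails to give both A(p,[z]) = 1 and A(p,−[z]) = 0. For almost every z, at least one of z and −z lies in Z_p. So Z_p has standard Gaussian measure at least 1/2.

Put r = (2 ln 2^{j+2})^{1/2}. By Gaussian isoperimetry, the points at distance r or more from Z_p have measure at most 2^{−j−2}. Hence some v with √d/2 ≤ |v| ≤ 2√d is within distance r of every Z_p. Choose z_p ∈ Z_p within distance r of v, and put x_p = [z_p]. Then |x_p/d − v| ≤ r + 1.

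For a uniform w, the Paley–Zygmund inequality gives wᵗv > √d/4 with probability at least 3/32. By Hoeffding's inequality, the probability that wᵗ(x_p/d − v) ≤ −√d/4 for some p is at most 2^j exp(−d/(32(r+1)²)) ≤ 1/32. So wᵗx_p > 0 for all p with probability at least 1/16.

Let D = {±x_p}, with f(x_p) = 1 and f(−x_p) = 0. No program shorter than j fits. The threshold units are programs of length d + O(1) that halt on every input, and a constant fraction of all programs of that length fit.

The last theorem gives two limits on examples of these kinds. Part ii) uses the marking argument of Vereshchagin and Vitányi [16], and we include the proof for completeness.

**Final Theorem.** *Let D consist of n ≥ 1 patterns of length at most b, where b ≥ 2.*

*i) K(f|D) = O(b(KM(f|D) + 1)).*

*ii) Let 0 ≤ k ≤ L be integers, with L ≥ 1. Suppose that a fraction at least 2^{−k} of the programs of length L both fit f on D and return a bit on every pattern of length at most b. Then K(f|D) ≤ k + O(log nbL).*

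**Proof.** i) Start with E = ∅, for which M(f|E) = 1. As long as some x ∈ D has M(f|E∪{x}) < (3/4)M(f|E), add x to E. Since M(f|E) ≥ M(f|D), this stops with |E| ≤ 3KM(f|D). Choose an integer j with M(f|E)/4 ≤ 2^{−j} < M(f|E)/2.

A program for f lists E, the classes of its members, and j. On input x, it enumerates the programs that fit on E and return a bit on x. It outputs the first bit whose total weight exceeds 2^{−j}. For x ∈ D, the correct bit has weight at least (3/4)M(f|E) and the other bit at most (1/4)M(f|E), so the output is correct. The length of this program is O(b|E| + j).

ii) Let N ≤ 2^{(b+2)n} be the number of classified sets of n patterns of length at most b. Put r = (b+2)n + 2 and ρ = r2^{k−L}. If ρ ≥ 1, then L ≤ k + log r and we are done.

Otherwise, enumerate the programs of length L that return a bit on every pattern of length at most b, and mark some of them as they appear. Let

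$$\Phi=\frac1N\sum_\sigma(1-\rho)^{-n_\sigma}+2^{\#\text{marked}}(1+\rho)^{-\#\text{enumerated}}.$$

The sum is over the classified sets σ that no marked program fits, and n_σ counts the enumerated programs that fit σ.

Initially Φ = 2. Marking a new program with probability ρ would preserve the expectation of Φ. So we can always decide, effectively, in a way that keeps Φ ≤ 2. It follows that at most 1 + 2r2^k programs are marked. It also follows that every σ remaining in the sum has n_σ ≤ ln(2N)/ρ < 2^{L−k}.

Thus some marked program fits f on D. It is specified by its rank among the marked programs, together with n, b, k and L. ∎

**Comment.** By i), the ratio of K to KM + 1 can grow only if the patterns grow longer. By ii), Theorem 1 cannot hold for programs that halt everywhere. Our programs p_ω can run forever on strings that overstate a count c_t. Example 4 of this section shows that the logarithmic term in ii) has the right order.

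Theorem 1 determines the largest value of K − KM to first order, for patterns of at most n⁶ bits. We do not know whether the exponent 2/3 can be lowered, or how short the patterns can be made.
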